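\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{Low Resolution Nearest Neighbor Representations of Neurons with Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nearest Neighbor (NN) Representation stores a Boolean function as a set of labeled points, called anchors. Kilic, Sima and Bruck conjectured that every $n$-input threshold function has such a representation with polynomially many anchors and $O(\log n)$ resolution (bits per entry). We prove this for all threshold functions when the inputs carry a constant rate of noise and an inverse polynomial error probability is allowed. Precisely, for $\eps,\tau\in(0,1/2]$, one set of $n^8(2/\eps)^{O(1/\tau)}$ anchors of resolution $O(\log n)$ has error at most $\eps$ under every distribution obtained from an arbitrary one by flipping each bit independently with probability $\tau$. The uniform distribution is a special case. For inverse polynomial error, we also obtain $n^{O(\log\log n)}$ anchors of resolution $O(\log n\log\log n)$ under any given product distribution, and $n^{O(\log n)}$ anchors of resolution $O(\log^2 n)$ under any given distribution. In contrast, two anchors can require superlogarithmic resolution under the uniform distribution and linear resolution under a product distribution. We do not settle the error-free conjecture.
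\end{abstract}

\section{Introduction}

The classical model of a neuron compares a weighted sum of binary inputs with a bias. Some neurons need weights with $\Theta(n\log n)$ bits \cite{hastad,muroga}, which is far more precision than one expects from a biological system. For threshold circuits this difficulty can be removed: polynomially many gates with polynomial weights, arranged in two layers, simulate any neuron \cite{ghr,gk}. We ask how far the same exchange of precision for quantity is possible when an input is classified by the nearest stored point. This model was studied in \cite{hlt,ksb23}.

Throughout, $n\ge2$, binary vectors are written with capital letters, and $d(\cdot,\cdot)$ is the Euclidean distance. A \emph{threshold function} is either a linear one, $\mathds{1}\{w^TX\ge b\}$, or an exact one, $\mathds{1}\{w^TX=b\}$, with $w\in\Z^n$ and $b\in\Z$. We call $w^TX$ the \emph{potential} of $X$.

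\begin{definition}
An \textup{NN representation} is a finite set of \textup{anchors} in $\mathbb{Q}^n$, each labeled $0$ or $1$. Its \textup{size} is the number of anchors. Its \textup{resolution} is the least $R$ such that every entry is a fraction whose numerator and denominator have absolute value below $2^R$.

It is \textup{correct} for $f$ at $X\in\{0,1\}^n$ if every anchor nearest to $X$ has label $f(X)$. Its \textup{error} under a distribution is the probability that it is not correct.
\end{definition}

Two anchors represent any linear threshold function without error, at resolution $O(n\log n)$ \cite{ksb23}. Kilic, Sima and Bruck \cite{ksb24} reduced the resolution to $O(\log n)$, with $O(n)$ anchors, for EQUALITY, COMPARISON and ODD-MAX-BIT. They conjectured that polynomial size and logarithmic resolution suffice for every threshold function. Their motivation was the brain, whose inputs are noisy and whose answers need not always be right. We study the conjecture in that setting.

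\begin{definition}
Let $0<\tau\le1/2$. A distribution on $\{0,1\}^n$ is \textup{$\tau$-noisy} if it is obtained by drawing a vector from an arbitrary distribution and then flipping each bit independently with probability $\tau$.
\end{definition}

The uniform distribution is $\tfrac12$-noisy, and every product distribution with marginals in $[\tau,1-\tau]$ is $\tau$-noisy. An adversary may also choose the vector before the noise is applied. The representation is always compared with the value of $f$ at the vector it actually receives.

Our main result, Theorem~\ref{th:noisy}, gives polynomial size and logarithmic resolution for every threshold function when $\tau$ is constant and $\eps$ is inverse polynomial. The constant in the resolution is absolute, and one representation serves all $\tau$-noisy distributions. We then drop the noise assumption, at the price of superpolynomial size and a representation that depends on the distribution. Table~\ref{tab} lists the bounds.

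\begin{table*}[t]
\caption{NN Representations of an Arbitrary Threshold Function with Error at Most $\eps\le 1/2$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Inputs} & \textbf{Size} & \textbf{Resolution} & \textbf{Theorem}\\
\hline\hline
All $\tau$-noisy distributions at once & $n^8(2/\eps)^{O(1/\tau)}$ & $11\log_2 n+O(1)$ & \ref{th:noisy}\\
\hline
Any given distribution, $1\le r\le\log_2 n$ & $(n/\eps)^{O(r(n\log n)^{1/r})}$ & $O(r\log n)$ & \ref{th:any}\\
\hline
Any given distribution & $(n/\eps)^{O(\log n)}$ & $O(\log^2 n)$ & \ref{th:any}\\
\hline
Any given product distribution & $(n/\eps)^{O(\log\log(4/\eps))}$ & $O(\log(n/\eps)\log\log(4/\eps))$ & \ref{th:prod}\\
\hline
Any given product distribution & $n^{O(\log(2/\eps))}$ & $O(\log n)$ & \ref{th:prod}\\
\hline
\end{tabular}
\end{table*}

The closest earlier results approximate one neuron by another with smaller weights under the uniform distribution \cite{servedio,ddfs}. De, Diakonikolas, Feldman and Servedio \cite{ddfs} obtain weights $\sqrt n(1/\eps)^{O(\log^2(1/\eps))}$. This gives two anchors of resolution $O(\log n+\log^3(1/\eps))$, which is $O(\log^3 n)$ for $\eps=1/n$. No improvement of that approach can reach resolution $O(\log n)$ at this error (Theorem~\ref{th:two}), so the additional anchors are needed.

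The main proof has three parts. First, we find an accuracy $\delta$ at which the potential rarely comes near the bias, yet takes only polynomially many distinguishable values. Second, we identify the value from a single weighted sum with small weights. Third, we make the nearest anchor report this sum.

The first part relates concentration to the number of subset s. This question was studied in \cite{npsw,jss}. For concentration $\rho$, the bound of \cite{jss} is $\exp(O(\sqrt{n\log(1/\rho)}))$, which is too large for us. We prove the version we need by an entropy argument, starting from an inequality of Regev and Stephens-Davidowitz \cite{rsd}. The second part uses modular fingerprints, as in \cite{ghr,gk}. The third builds on the link between NN representations and maxima of affine functions \cite{dpr,hlt}.

\section{NN Representations from Linear Queries}

DiCicco, Podolskii and Reichman \cite{dpr} turn a maximum of affine functions into an NN representation by adding a variable. The following variant keeps the variables and doubles the anchors.

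\begin{lemma}\label{le:scores}
Let $L_1,\dots,L_m$ be affine functions whose coefficients and constant terms are integers of absolute value at most an integer $W\ge1$. There are at most $2m$ anchors of resolution $\log_2(nW^2)+O(1)$, each assigned to an index $j$, such that every anchor nearest to $X$ is assigned to a maximizer of $L_j(X)$.
\end{lemma}
\begin{proof}
Write $X=(X_1,X')$ and $L_j(s,X')=b_{js}+v_j^TX'$ for $s\in\{0,1\}$, so that $|b_{js}|\le2W$. With $\lambda=1/(4(n+3)W^2)$, assign to $j$ the anchors
\[
a_{j0}=(-1+\lambda b_{j0},\lambda v_j),\qquad a_{j1}=(2-\lambda b_{j1},\lambda v_j).
\]
Let $|X'|$ be the number of ones in $X'$. If $X_1=s$, then
\[
d(a_{js},X)^2=1+|X'|-2\lambda L_j(X)+\lambda^2(b_{js}^2+\|v_j\|_2^2).
\]
The last term lies in $[0,\lambda/4]$. Since the values $L_j(X)$ are integers, a larger value gives a strictly smaller distance. These squared distances are below $2+|X'|$. Those to the anchors $a_{j,1-s}$ are at least $4+|X'|-2\lambda(n+3)W>3+|X'|$. If some anchors coincide, we keep one of them.
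\end{proof}

\begin{definition}
In a \textup{query tree}, each internal node holds an integer matrix $A$ with $n$ columns and has one child for each vector $z$ in a finite nonempty list of integer vectors. An input $X$ moves to the child $z=AX$, and fails if there is none. The leaves are labeled $0$ or $1$.

Let $\mathcal X\subseteq\{0,1\}^n$ contain the unit vectors. Positive integers $B_1,\dots,B_D$ are \textup{bounds} on $\mathcal X$ for a tree of depth $D$ if, at every node on level $j$, we have $\|AX\|_2^2\le B_j$ for all $X\in\mathcal X$ and $\|z\|_2^2\le B_j$ for all listed $z$.
\end{definition}

The next lemma uses the domination principle, as \cite{ksb24} does: an early query outweighs all later ones.

\begin{lemma}\label{le:tree}
A query tree with $m$ leaves and bounds $B_1,\dots,B_D$ on $\mathcal X$ yields an NN representation of size at most $2m$ and resolution
\[
\log_2n+2\sum_{j}\log_2(6B_j+1)+O(1)
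\]
that agrees with the tree at every $X\in\mathcal X$ that does not fail. The positions of the anchors do not depend on the labels.
\end{lemma}
\begin{proof}
Give the edge to the child $z$ the affine score
\[
2z^TAX-\|z\|_2^2=\|AX\|_2^2-\|AX-z\|_2^2 .
\]
On level $j$, its absolute value on $\mathcal X$ is at most $3B_j$. Put $M_j=\prod_{i>j}(6B_i+1)$. The score of a leaf is the sum of the scores on its path, with weight $M_j$ on level $j$.

Suppose a path leaves the path of $X$ on level $j$. It loses at least $M_j$ there, and afterwards it gains at most $\sum_{i>j}6B_iM_i=M_j-1$. Hence the leaf of $X$ is the unique maximizer. Because $\mathcal X$ contains the unit vectors, all coefficients are at most $\sum_j2B_jM_j\le M_0$ in absolute value. Apply Lemma~\ref{le:scores}.
\end{proof}

Large entries in a query can be paid for in size alone.

\begin{lemma}\label{le:digits}
Let $u_1,\dots,u_q\in\{0,\dots,M\}^n$ with $M\ge1$. There is an integer matrix $A$ such that $AX$ determines every $u_j^TX$, takes at most $(nM)^{2q}$ values, and satisfies $\|AX\|_2^2\le n^5$ on $\{0,1\}^n$.
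\end{lemma}
\begin{proof}
Write each $u_j$ in base $n$ and use its at most $1+\log_nM$ digit vectors as rows. Each row takes values in $\{0,\dots,n^2-1\}$. Keep only a basis of the rows, which has at most $n$ members.
\end{proof}

Let $\{y\}$ be the fractional part of $y$, and let $\tn{y}$ be its distance to the nearest integer. For $c\in\R^n$, $\alpha\in\R$ and a positive integer $M$, the \emph{fingerprint} of $c$ is the vector $u$ with entries $u_i=\lfloor M\{\alpha c_i\}\rfloor$. If $V\in\{-1,0,1\}^n$ has at most $t$ nonzero entries, then
\begin{equation}\label{eq:fp}
\tn{\alpha c^TV-u^TV/M}\le t/M .
\end{equation}

\begin{lemma}\label{le:hash}
Suppose the potentials of $\mathcal Y\subseteq\{0,1\}^n$ are covered by $N$ closed intervals of length $\delta>0$. There is $u\in\{0,\dots,400nN^2\}^n$ such that, for $X,Y\in\mathcal Y$, the equality $u^TX=u^TY$ implies $|w^TX-w^TY|\le\delta$.
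\end{lemma}
\begin{proof}
Rescale $w$ so that $\delta=1$, and put $\theta=1/(100N^2)$. Every difference of two potentials is within $1$ of one of $N^2$ centers. Draw $\alpha$ uniformly from $[\theta/2,\theta]$. For a center $c$ with $|c|\ge1/(4\theta)$, the number $\alpha c$ is uniform on an interval of some length $\ell\ge1/8$. Therefore
\[
\Pr[\tn{\alpha c}\le2\theta]\le4\theta(\ell+2)/\ell\le68\theta .
\]
Fix an $\alpha$ that avoids all these events.

Let $y$ be a difference with $|y|>1$. If $|y|\le1/(2\theta)$, then $\tn{\alpha y}=\alpha|y|>\theta/2$. Otherwise its center is one of those above, and $\tn{\alpha y}>\theta$. Now let $u$ be the fingerprint of $w$ with $M=4n/\theta$. By \eqref{eq:fp}, $u^TX=u^TY$ implies $\tn{\alpha w^T(X-Y)}\le\theta/4$, so $|w^T(X-Y)|\le1$.
\end{proof}

\section{Low Resolution NN Representations for Noisy Inputs}

\begin{theorem}\label{th:noisy}
Let $f$ be an $n$-input threshold function and let $\eps,\tau\in(0,1/2]$. There is an NN representation of size at most $n^8(2/\eps)^{O(1/\tau)}$ and resolution at most $11\log_2n+O(1)$ whose error is at most $\eps$ under every $\tau$-noisy distribution. The implied constants are absolute. The bias of $f$ affects only the labels of the anchors.
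\end{theorem}

We start with a standard Fourier estimate of the type used in \cite{halasz}. Let $\gamma(\alpha)=e^{-\pi\alpha^2}$. This probability density is its own Fourier transform. Suppose the bits of $X$ are independent, and $X_i$ takes its less likely value with probability $p_i$. Then $|\E e^{2\pi\mathrm{i}\alpha w_iX_i}|\le\exp(-p_i\sin^2(\pi\alpha w_i))$. Applying Fourier inversion to $\E\gamma(w^TX-y)$ and using $\gamma(1/2)>1/3$, we get, for all $y$,
\begin{multline}\label{eq:esseen}
\tfrac13\Pr\big[|w^TX-y|\le\tfrac12\big]\\
\le\int\gamma(\alpha)\exp\Big(-\sum_ip_i\sin^2(\pi\alpha w_i)\Big)d\alpha .
\end{multline}

We also use the following inequality from \cite{rsd}. For a lattice $\Lambda$ in a Euclidean space, let $\Theta(x)=\sum_{v\in\Lambda}e^{-\pi\|v+x\|_2^2}$. Then, for all $x$ and $y$,
\begin{equation}\label{eq:rsd}
\Theta(x)^2\Theta(y)^2\le\Theta(0)^2\,\Theta(x+y)\,\Theta(x-y).
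\end{equation}
The lattice need not have full rank, since components orthogonal to it contribute the same factor to both sides.

The next lemma says that a single likely interval forces all $2^n$ potentials into few intervals.

\begin{lemma}\label{le:cover}
Let $w\in\R^n$. Suppose that, under some $\tau$-noisy distribution, the potential falls in some closed interval of length $\delta>0$ with probability at least $\rho>0$. Then the potentials of $\{0,1\}^n$ are covered by $n(2/\rho)^{O(1/\tau)}$ closed intervals of length $\delta$.
\end{lemma}
\begin{proof}
Rescale so that $\delta=1$. By averaging, we may assume that the noise is applied to a fixed vector. Entropies are measured in nats, and $h$ denotes differential entropy.

\emph{Step 1: a reference density.}
Let $\Xi_1,\dots,\Xi_n$ be independent integers with $\Pr[\Xi_i=m]$ proportional to $e^{-\pi m^2}$. Let $\varphi$ be the density of $w^T\Xi$ plus an independent variable with density $\gamma$. Its Fourier transform is $\gamma(\alpha)\prod_i\psi(\alpha w_i)$, where $\psi(x)=1-2\E\sin^2(\pi x\Xi_1)$. Since $\Pr[\Xi_1=1]>1/32$ and $\E\Xi_1^2<1/4$,
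\begin{equation}\label{eq:psi}
e^{-\sin^2(\pi x)}\le\psi(x)\le e^{-\sin^2(\pi x)/8}.
\end{equation}
By \eqref{eq:psi}, Jensen's inequality and \eqref{eq:esseen}, we have $\varphi(0)\ge(\rho/3)^{1/\tau}$. Define
\[
\kappa=\ln\frac1{\varphi(0)}\le\frac1\tau\ln\frac3\rho,\qquad g(y)=\ln\frac{\varphi(0)}{\varphi(y)} .
\]
The Fourier transform is positive, so $g\ge0$. Up to a constant factor,
\[
\varphi(y)=\sum_{v\in\Z^n}\exp\big(-\pi\|v\|_2^2-\pi(y-w^Tv)^2\big).
\]
Pairing $v$ with $-v$ shows that $g(y)\le\pi y^2$. Doing so after shifting $v$ by the $i$th unit vector shows that $g(w_i)\le\pi$. Inequality \eqref{eq:rsd} for the lattice $\{(v,w^Tv):v\in\Z^n\}$ gives
\begin{equation}\label{eq:quad}
g(x+y)+g(x-y)\le2g(x)+2g(y).
\end{equation}

Consider the probability density $\nu(\alpha)=e^{\kappa}\gamma(\alpha)\prod_i\psi(\alpha w_i)$, and let $\eta_i=\E_\nu\sin^2(\pi\alpha w_i)$. Relative entropy is nonnegative, so \eqref{eq:psi} gives
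\[
0\le\E_\nu\ln(\nu/\gamma)\le\kappa-\tfrac18\sum_i\eta_i .
\]
By Fourier inversion, $g(w_i)=-\ln(1-2\eta_i)$. As $g(w_i)\le\pi$, convexity gives $g(w_i)\le2\pi\eta_i/(1-e^{-\pi})\le7\eta_i$. Thus $\sum_ig(w_i)\le56\kappa$.

\emph{Step 2: centered noise is cheap.}
Let $\xi_1,\dots,\xi_n,\zeta$ be independent, with mean zero and variance at most $4$, and let the $\xi_i$ be integers. By \eqref{eq:quad}, the function $m\mapsto g(y+mw_i)-m^2g(w_i)$ is concave on $\Z$. Hence $\E g(y+\xi_iw_i)\le g(y)+4g(w_i)$ for all $y$. Applying this to one coordinate at a time, we get
\begin{equation}\label{eq:cheap}
\E g(w^T\xi+\zeta)\le4\pi+224\kappa .
\end{equation}

For $\lambda>0$, let $G_\lambda=w^T(P-P')+\zeta_\lambda$. Here all entries of $P$ and $P'$ are independent Poisson variables of mean $\lambda$, and $\zeta_\lambda$ is an independent centered Gaussian of variance $\lambda$. Write $h_\lambda=h(G_\lambda)$. Adding an independent variable does not decrease entropy. So $h_\lambda$ is nondecreasing in $\lambda$, and $h_\lambda\ge h(\zeta_\lambda)\ge\frac12\ln\lambda$. By \eqref{eq:cheap},
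\[
h_2\le-\E\ln\varphi(G_2)=\kappa+\E g(G_2)=O(\kappa+1).
\]

\emph{Step 3: a channel that reveals little.}
Cover the potentials greedily from the left by closed unit intervals, and let $N$ be the number used. Their left endpoints are potentials that are more than $1$ apart. Choose one input for each endpoint, let $X$ be uniform among them, and put $\sigma_i=2X_i-1$. Then $H(\sigma)=\ln N$. Define
\[
T_\lambda=\sum_iw_i\sigma_iP_i''+G_\lambda,\qquad I_\lambda=I(\sigma;T_\lambda),
\]
where the $P_i''$ are further independent Poisson variables of mean $\lambda$.

Let $T,T'$ be copies of $T_\lambda$ that are independent given $\sigma$. Given $\sigma$, their sum has the law of $T_{2\lambda}$. The law of their difference does not depend on $\sigma$, and it becomes the law of $G_{3\lambda}$ when an independent copy of $\zeta_\lambda$ is added. Consequently,
\begin{align*}
I_{2\lambda}&\le I(\sigma;T,T')=I_\lambda+h(T'\mid T)-h(T'\mid\sigma)\\
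&\le I_\lambda+h(T'-T)-h_\lambda\le I_\lambda+h_{4\lambda}-h_\lambda .
\end{align*}
We also have $I_\lambda\le n\lambda\ln2$, because $T_\lambda$ uses $\sigma_i$ only when $P_i''>0$. Let $J=\lceil\log_2n\rceil$ and sum the last display over $\lambda=2^{-1},\dots,2^{-J}$. The sum telescopes to
\begin{align*}
I_1&\le\ln2+h_2+h_1-h_{2^{1-J}}-h_{2^{-J}}\\
&\le\ln n+O(\kappa+1).
\end{align*}

\emph{Step 4: the channel also hides little.}
Let $\Delta=T_1-w^T\sigma$. Given $\sigma$, this variable has the form in Step 2, with $\xi_i=\sigma_i(P_i''-1)+P_i-P_i'$. Hence $\E g(\Delta)=O(\kappa+1)$. The values of $w^T\sigma$ are more than $2$ apart, so $T_1$ and $\lfloor\Delta\rfloor$ determine $\sigma$.

Define a distribution on $\Z$ by $q(m)=\int_m^{m+1}\varphi$. If $|y-\Delta|\le1$, then \eqref{eq:quad} and $g\ge0$ give $g(y)\le2g(\Delta)+2\pi$. Therefore
\begin{align*}
H(\sigma\mid T_1)&\le H(\lfloor\Delta\rfloor)\le-\E\ln q(\lfloor\Delta\rfloor)\\
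&\le\kappa+2\E g(\Delta)+2\pi=O(\kappa+1).
\end{align*}
We conclude that $\ln N=I_1+H(\sigma\mid T_1)\le\ln n+O(\kappa+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noisy}]
Put $\rho=\eps/4$. Let $\delta$ be the least member of $\{\frac12,1,2,4,\dots\}$ for which the hypothesis of Lemma~\ref{le:cover} holds. All potentials are covered by $N=n(2/\eps)^{O(1/\tau)}$ intervals of length $\delta$.

Apply Lemma~\ref{le:hash} to the whole cube, and then Lemma~\ref{le:digits}. We obtain a single query $A$ with bound $n^5$ and $O(n^4N^4)$ values, such that $AX=AY$ implies $|w^TX-w^TY|\le\delta$. For each value $z$, choose $Y$ with $AY=z$ and label $z$ by $f(Y)$. Lemma~\ref{le:tree} gives the stated size and resolution.

If $\delta=1/2$, there is no error, since potentials are integers. Otherwise, an error at $X$ implies $|w^TX-b|\le\delta$. This range is covered by four closed intervals of length $\delta/2$. By the choice of $\delta$, each has probability below $\rho$ under every $\tau$-noisy distribution.
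\end{proof}

\begin{corollary}
The following have NN representations of resolution $O(\log n)$.
\begin{enumerate}
\item A threshold function whose potential takes some value on at least a $\rho$ fraction of the inputs, with size $n^8(2/\rho)^{O(1)}$ and no error.
\item Any Boolean function of $s$ threshold functions, with size $n^{8s}(2s/\eps)^{O(s/\tau)}$ and error at most $\eps$ under every $\tau$-noisy distribution.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, use the construction above with $\delta=\tau=1/2$. For the second, choose a fingerprint with error $\eps/s$ for each gate, and combine them in one query by Lemma~\ref{le:digits}.
\end{proof}

\section{Low Resolution NN Representations for Arbitrary Distributions}

Without noise, the distance between the potential and the bias can have any scale. We find that scale by searching over truncations of the weights. This search comes from the communication protocols of Nisan \cite{nisan} and Viola \cite{viola}. We arrange it so that every step is a linear query.

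We may assume $|w_i|,|b|<2^L$ with $L=O(n\log n)$, by \cite{muroga} for linear and by \cite{bhps} for exact threshold functions. Suppose $X$ has at most $t$ ones, where $t\ge1$. For $0\le\ell\le L$, put
\[
s_\ell=\sum_i\lfloor w_i/2^\ell\rfloor X_i+\lfloor-b/2^\ell\rfloor .
\]
Then $s_0=w^TX-b$ and
\begin{equation}\label{eq:levels}
2s_{\ell+1}\le s_\ell\le2s_{\ell+1}+t+1 .
\end{equation}
Call $\ell$ \emph{close} if $-t-1\le s_\ell\le0$. The level $L$ is close. By \eqref{eq:levels}, if $\ell+1$ is not close, then neither is $\ell$, and $s_\ell$ has the sign of $s_{\ell+1}$. So the close levels form an interval $[\ell^*,L]$. We use two kinds of queries.

\emph{Reading the answer.} Let $\ell=\max(\ell^*-1,0)$. Then $s_\ell$ lies in $[-2t-2,t+1]$, and it is positive, zero or negative exactly when $s_0$ is. Once $\ell^*$ is known, one query with entries $\lfloor w_i/2^\ell\rfloor\bmod(3t+4)$ determines $s_\ell$, and hence $f(X)$.

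\emph{Testing a level with error $\eta$.} Draw $\alpha$ uniformly from $[0,1)$. Query the fingerprint of $(\lfloor w_i/2^\ell\rfloor)_i$ with $M=\lceil4t(t+2)/\eta\rceil$. By \eqref{eq:fp}, the answer gives an estimate of $\alpha s_\ell$ modulo $1$ to within $t/M$. Declare $\ell$ close if this estimate is within $t/M$ of $\alpha j$ modulo $1$ for some integer $j\in[-t-1,0]$.

A close level is always accepted. If another level is accepted, then $\tn{\alpha(s_\ell-j)}\le2t/M$ for one of $t+2$ nonzero integers $s_\ell-j$. This has probability at most $\eta$. Each test uses a fresh $\alpha$.

\begin{theorem}\label{th:any}
Let $f$ be an $n$-input threshold function, let $\eps\in(0,1/2]$, and let $1\le r\le\log_2n$ be an integer. For every distribution on $\{0,1\}^n$, there is an NN representation with error at most $\eps$, size $(n/\eps)^{O(r(n\log n)^{1/r})}$ and resolution $O(r\log n)$. In particular, size $(n/\eps)^{O(\log n)}$ and resolution $O(\log^2n)$ suffice.
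\end{theorem}
\begin{proof}
Take $t=n$, $q=\lceil(L+1)^{1/r}\rceil$ and $\eta=\eps/(rq)$. In one round, split the remaining candidates for $\ell^*$ into at most $q$ nearly equal intervals, and select one by testing at most $q-1$ levels. If no test errs, $r$ rounds find $\ell^*$. One more round reads the answer.

By Lemma~\ref{le:digits}, each round is a single query with bound $n^5$ and $(n/\eps)^{O(q)}$ values. For each fixed $X$, the resulting random tree errs with probability at most $\eps$. Hence some choice of the random numbers gives error at most $\eps$ under the given distribution. Apply Lemma~\ref{le:tree}. For the last claim, take $r=\lfloor\log_2n\rfloor$.
\end{proof}

Tests are cheaper on sparse inputs. To take advantage of this, we use the noisy binary search of Feige, Raghavan, Peleg and Upfal \cite{frpu}.

\begin{lemma}\label{le:sparse}
Let $f$ be a threshold function of at most $n$ inputs, let $t\ge1$ and $\eps\in(0,1/2]$, and let $\mathcal X$ be the set of inputs with at most $t$ ones. There is a random query tree of depth $O(\log(n/\eps))$, with $O(t^3)$ children per node and bounds $O(t^6)$ on $\mathcal X$, that outputs $f(X)$ with probability at least $1-\eps$ for each $X\in\mathcal X$.
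\end{lemma}
\begin{proof}
Take a balanced binary search tree on $\{0,\dots,L\}$, and attach to each leaf an infinite path of copies of that leaf. We walk on it for $K$ steps from the root, using tests with $\eta=1/100$. At a node $[i,j]$, check whether $\ell^*\in[i,j]$ by testing the level $j$ and, if $i>0$, the level $i-1$. If the check fails, move to the parent, or stay if at the root. Otherwise move down, testing the midpoint when there are two children.

Let the target be the node at depth $K$ on the branch of $\ell^*$. A step with no wrong test decreases the distance to the target by one. Any other step increases it by at most one. More than $K/4$ steps contain a wrong test with probability at most $2^K(0.03)^{K/4}<0.9^K$. Otherwise the walk ends within distance $K/2$ of the target, which identifies $\ell^*$ if $K\ge2\lceil\log_2(L+1)\rceil$.

Thus $K=O(\log(n/\eps))$ suffices, and we then read the answer. Every query is a single row with nonnegative entries $O(t^2)$, so its values on $\mathcal X$ are $O(t^3)$.
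\end{proof}

\section{Low Resolution NN Representations for Product Distributions}

We now allow independent bits with arbitrary biases, including bits that are almost always zero.

\begin{theorem}\label{th:prod}
Let $f$ be an $n$-input threshold function and let $\eps\in(0,1/2]$. For every product distribution on $\{0,1\}^n$, there are NN representations with error at most $\eps$ and
\begin{enumerate}
\item size $(n/\eps)^{O(\log\log(4/\eps))}$ and resolution $O(\log(n/\eps)\log\log(4/\eps))$;
\item size $n^{O(\log(2/\eps))}$ and resolution $O(\log n)$.
\end{enumerate}
\end{theorem}

Complementing a variable reflects the anchors and changes the resolution by at most one. We may therefore assume $p_i=\Pr[X_i=1]\le1/2$ for all $i$. The idea is to split the variables into a part with few ones and a part whose potential has few likely values. The proof uses Chang's argument on large Fourier coefficients \cite{chang}, applied to multiples of the weights in the spirit of Tao and Vu \cite{tv}.

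\begin{lemma}\label{le:split}
Suppose the potential falls in some closed interval of length $\delta>0$ with probability at least $\rho>0$, and let $\kappa=\ln(3/\rho)$. There is a set $S$ of variables with $\sum_{i\in S}p_i\le8\kappa$ such that, with probability at least $1-\rho$, the sum $\sum_{i\notin S}w_iX_i$ lies in a fixed union of $(2\kappa)^{O(\kappa)}$ closed intervals of length $\delta$.
\end{lemma}
\begin{proof}
Rescale so that $\delta=1$, and ignore zero weights. Let $\nu$ be the probability density proportional to the integrand in \eqref{eq:esseen}. Then $\nu\le e^\kappa\gamma$. Put $\eta_i=\E_\nu\sin^2(\pi\alpha w_i)>0$. From $\E_\nu\ln(\nu/\gamma)\ge0$ we get $\sum_ip_i\eta_i\le\kappa$. Define
\[
S=\{i:\eta_i>\tfrac18\},\qquad\Gamma=\{y:\E_\nu\sin^2(\pi\alpha y)\le\tfrac18\}.
\]
The set $S$ satisfies the required bound.

Let $k=\lceil16\kappa\rceil$. Call a finite set of reals \emph{dissociated} if all its nontrivial combinations with coefficients in $\{-1,0,1\}$ have absolute value at least $k$. Suppose $\Gamma$ has a dissociated subset $\{y_1,\dots,y_k\}$, and let
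\[
\Pi(\alpha)=\prod_{j}\big(1+\tfrac12\cos(2\pi\alpha y_j)\big).
\]
Expanding the product gives $\int\gamma\Pi\le1+(3/2)^ke^{-\pi k^2}\le2$, so $\E_\nu\Pi\le2e^\kappa$. On the other hand, $\E_\nu\cos(2\pi\alpha y_j)\ge3/4$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Jensen's inequality gives $\E_\nu\Pi\ge e^{k/8}\ge e^{2\kappa}$. This contradicts $e^\kappa\ge3$.

Hence a maximal dissociated subset $D$ of $\Gamma$ has fewer than $k$ elements. Every $y\in\Gamma$ is within $k$ of a combination of $D$ with coefficients in $\{-1,0,1\}$. Put $\beta=10^{-3}/\kappa$ and
\[
\mathcal B=\{\alpha:|\alpha|\le\beta/k,\ \tn{\alpha y}\le\beta/k\text{ for all }y\in D\}.
\]
Then $\tn{\alpha y}\le2\beta$ for all $\alpha\in\mathcal B$ and $y\in\Gamma$. To estimate the Lebesgue measure $|\mathcal B|$, divide the circle into $\lceil k/\beta\rceil$ equal arcs. Classify $\alpha\in[0,\beta/k]$ by the arcs containing $\alpha y$, $y\in D$. A translate of each class lies in $\mathcal B$, so $|\mathcal B|\ge(\beta/(2k))^k$.

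For $i\notin S$, let $m_i\ge0$ be the largest integer with $4^{m_i}\eta_i\le1/8$. Then $2^mw_i\in\Gamma$ for $0\le m\le m_i$. Since $\tn{2x}=2\tn{x}$ whenever $\tn{x}\le1/4$, every $\alpha\in\mathcal B$ satisfies $\tn{\alpha w_i}\le2\beta\,2^{-m_i}$. As $4^{-m_i}<32\eta_i$,
\[
\sum_{i\notin S}p_i\tn{\alpha w_i}^2\le128\beta^2\kappa .
\]

Let $X'$ be an independent copy of $X$, and let $\Delta=\sum_{i\notin S}w_i(X_i-X_i')$. For $\alpha\in\mathcal B$, the number $\alpha\Delta$ equals, modulo $1$, a sum of independent centered terms. Each term is bounded by $2\beta$, and the total variance is at most $256\beta^2\kappa$. Bernstein's inequality gives
\[
\Pr[\tn{\alpha\Delta}>1/10]\le2e^{-15\kappa}\le\rho/10 .
\]
Let $\Psi(y)$ be the average of $\cos(2\pi\alpha y)$ over $\alpha\in\mathcal B$. By Markov's inequality, with probability at least $1-\rho$ we have
\[
\Psi(\Delta)\ge0.9\cos(\pi/5)-0.1>0.6 .
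\]
Fix $X'$ so that this holds with probability at least $1-\rho$ over $X$.

We have $|\Psi'|\le2\pi\beta/k<0.1$. So $\Psi>1/2$ on the unit interval centered at any point where $\Psi>0.6$. Plancherel's identity gives $\int\Psi^2=1/|\mathcal B|$. Hence at most $4/|\mathcal B|=(2\kappa)^{O(\kappa)}$ such points can be pairwise more than $1$ apart, and a greedy cover finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prod}]
Put $\rho=\eps/16$. Let $\delta$ be the least member of $\{\frac12,1,2,\dots\}$ for which the hypothesis of Lemma~\ref{le:split} holds. Let $\mathcal Y$ be the set of assignments to the variables outside $S$ whose sums lie in the intervals of that lemma. Write $X_S$ for the remaining variables and put $t=\lceil14\kappa\rceil$. Since $\E2^{|X_S|}\le e^{8\kappa}$, we have $|X_S|\le t$ with probability at least $1-\rho$.

At the root, use Lemmas~\ref{le:hash} and \ref{le:digits} for $\mathcal Y$. This query has bound $n^5$ and $n^4(2\kappa)^{O(\kappa)}$ values. For each value attained on $\mathcal Y$, choose a representative $Y\in\mathcal Y$ and continue with the threshold function $f(Y,X_S)$ of $X_S$.

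Suppose the part of $X$ outside $S$ lies in $\mathcal Y$. If $\delta=1/2$, the replacement never changes the output. Otherwise it changes the output only when $|w^TX-b|\le\delta$, which has probability below $4\rho$.

For the first claim, compute $f(Y,X_S)$ by Lemma~\ref{le:sparse} with error $\rho$. The total error is at most $7\rho<\eps$ on average, so we can fix the random numbers. Apply Lemma~\ref{le:tree} with $\mathcal X=\{X:|X_S|\le t\}$. There are $n^4(2\kappa)^{O(\kappa)}t^{O(\log(n/\eps))}$ leaves, and the resolution is $O(\log(n/\eps)\log t)$. Since $t=O(\log(2/\eps))$, these are the stated bounds.

For the second claim, query $X_S$ itself, listing the at most $(n+1)^t$ vectors with at most $t$ ones. The tree has depth two and bounds at most $n^5$. It has $n^{O(\kappa)}$ leaves if $\kappa\le n$. If $\kappa>n$, simply query all of $X$.
\end{proof}

\section{NN Representations with Two Anchors}

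We finish by showing that permitting errors does not by itself lower the resolution this much. The first part below adapts a known lower bound on integer weights (see \cite{ddfs}) to entries with unrelated denominators.

\begin{theorem}\label{th:two}
For all large $n$, the following hold.
\begin{enumerate}
\item For some linear threshold function, every $2$-anchor NN representation with error at most $1/n$ under the uniform distribution has resolution $\Omega(\log n\log\log n)$.
\item Let the bits be independent with $\Pr[X_i=1]=1/n$. Every $2$-anchor NN representation of \textup{ODD-MAX-BIT} with error below $1/(4n^3)$ has resolution $\Omega(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Two oppositely labeled anchors classify by the sign of an affine function $c+v^TX$, where $v$ is their difference. At resolution $R$, the nonzero entries of $v$ have absolute values between $2^{-2R}$ and $2^{R+1}$. It suffices to force a large ratio between two of them.

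For the first claim, let $m=\Theta(\log n)$ be a power of two with $2^{m+2}<n$. H\aa stad \cite{hastad} gives an $m$-input linear threshold function $f_0$ for which every integer representation has a weight of size $2^{\Omega(m\log m)}$. By scaling and rounding, the same is true of every real affine function that is at least $1$ on the ones of $f_0$ and at most $-1$ on its zeros.

Write $f_0(Y)=\mathds{1}\{w^TY>b_0\}$, where $w$ is integral and $b_0=w^TY_0$ for some $Y_0$. With two more bits $U$ and $V$, define
\[
f(Y,U,V)=\mathds{1}\{3(w^TY-b_0)+U+V\ge2\},
\]
and pad it to $n$ variables. The error is below $2^{-m-2}$, so for some setting of the padding the representation is correct at all $(Y,U,V)$. Since $f(Y_0,U,1)=U$, the coefficient $v_U$ is positive. Since $f(Y,U,0)=f_0(Y)$, the coefficients of $Y$ separate the ones of $f_0$ from its zeros by a gap greater than $v_U$. One of them therefore has absolute value at least $2^{\Omega(m\log m)}v_U$.

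For the second claim, recall that ODD-MAX-BIT equals $1$ when the leftmost one has an odd index, and equals $0$ at the zero vector. Each input with at most three ones has probability at least $1/(4n^3)$, so it is classified correctly. In particular, $c<0$. Put $y_i=v_i+c$ for odd $i$ and $y_i=-v_i$ for even $i$. The inputs with supports $\{i\}$ and $\{i,i+1\}$ show that $y_i>0$ for $i<n$. The input with support $\{i,i+1,i+3\}$ shows that $y_i>y_{i+1}+y_{i+3}$ for $i+3<n$. Hence $y_i>2y_{i+3}$ for $i+5<n$. It follows that $|v_2|\ge2^{\Omega(n)}|v_j|>0$ for some even $j$.
\end{proof}

\section{Conclusion}

When the inputs carry a constant rate of noise and an inverse polynomial error is tolerated, every neuron has an NN representation of polynomial size and logarithmic resolution. Two anchors do not always achieve this. Under any given distribution, quasi-polynomial size and polylogarithmic resolution suffice at the same error.

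These results do not decide the error-free conjecture of \cite{ksb24}. Errors can be repaired with at most three extra anchors each \cite{redina}, but our representations may err on exponentially many inputs. We also have not proved that the sizes in Table~\ref{tab} are necessary. In particular, we do not know whether polynomial size and logarithmic resolution can be achieved together, at inverse polynomial error, under every product distribution.

\begin{thebibliography}{99}
\bibitem{bhps} L. Babai, K. A. Hansen, V. V. Podolskii, and X. Sun, ``Weights of exact threshold functions,'' in \emph{Proc. MFCS}, 2010.
\bibitem{chang} M.-C. Chang, ``A polynomial bound in Freiman's theorem,'' \emph{Duke Math. J.}, vol. 113, 2002.
\bibitem{ddfs} A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, ``Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces,'' \emph{J. ACM}, vol. 61, 2014.
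\bibitem{dpr} M. DiCicco, V. Podolskii, and D. Reichman, ``Nearest neighbor complexity and Boolean circuits,'' arXiv:2402.06740, 2024.
\bibitem{frpu} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
\bibitem{ghr} M. Goldmann, J. H\aa stad, and A. Razborov, ``Majority gates vs. general weighted threshold gates,'' \emph{Comput. Complexity}, vol. 2, 1992.
\bibitem{gk} M. Goldmann and M. Karpinski, ``Simulating threshold circuits by majority circuits,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{hlt} P. Hajnal, Z. Liu, and G. Tur\'an, ``Nearest neighbor representations of Boolean functions,'' \emph{Inform. and Comput.}, vol. 285, 2022.
\bibitem{halasz} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol. 8, 1977.
\bibitem{hastad} J. H\aa stad, ``On the size of weights for threshold gates,'' \emph{SIAM J. Discrete Math.}, vol. 7, 1994.
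\bibitem{jss} V. Jain, A. Sah, and M. Sawhney, ``Anticoncentration versus the number of subset sums,'' arXiv:2101.07726, 2021.
\bibitem{ksb23} K. M. Kilic, J. Sima, and J. Bruck, ``On the information capacity of nearest neighbor representations,'' arXiv:2305.05808, 2023.
\bibitem{ksb24} K. M. Kilic, J. Sima, and J. Bruck, ``Nearest neighbor representations of neurons,'' arXiv:2402.08748, 2024.
\bibitem{muroga} S. Muroga, \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem{npsw} J. Nederlof, J. Pawlewicz, C. M. F. Swennenhuis, and K. Wegrzycki, ``A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics,'' in \emph{Proc. SODA}, 2021.
\bibitem{nisan} N. Nisan, ``The communication complexity of threshold gates,'' in \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol. 1, 1993.
\bibitem{redina} L. Redina, ``Local modifications of nearest-neighbor and min-plus representations,'' arXiv:2611.13787, 2026.
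\bibitem{rsd} O. Regev and N. Stephens-Davidowitz, ``An inequality for Gaussians on lattices,'' \emph{SIAM J. Discrete Math.}, vol. 31, 2017.
\bibitem{servedio} R. A. Servedio, ``Every linear threshold function has a low-weight approximator,'' \emph{Comput. Complexity}, vol. 16, 2007.
\bibitem{tv} T. Tao and V. Vu, ``Inverse Littlewood--Offord theorems and the condition number of random discrete matrices,'' \emph{Ann. of Math.}, vol. 169, 2009.
\bibitem{viola} E. Viola, ``The communication complexity of addition,'' \emph{Combinatorica}, vol. 35, 2015.
\end{thebibliography}

\end{document}
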